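\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathbb{R}}
\def\tr{\operatorname{tr}}
\def\Aug{\mathrm{Aug}}
\def\F{\mathrm{F}}
\def\msa{\mathsf{A}}
\def\Cst{\mathsf{C}}
\def\Ktt{\mathtt{K}}
\def\Ltt{\mathtt{L}}
\def\eps{\varepsilon}
\def\err{\mathcal{E}}
\def\one{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Short Proof of the Non-Asymptotic Bound for\\ Data-Augmented Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the quadratic error of a precision matrix estimator computed from true and
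artificial samples. Morisset, Hardy and Durmus proposed a data-driven estimate of this error and a
concentration inequality for it. We give a short proof, in which one approximate trace identity is
applied three times. It needs no fixed-point equation, no deterministic equivalent for the
augmented sample and no deterministic limit for the random dilation factors. The inequality is not
correct exactly as printed. We prove a corrected statement and show by counterexamples that each
correction is needed. The resulting bound has one bias term fewer than the original, a purely
sub-Gaussian tail and a better power of the regularization parameter.
\end{abstract}

\section{Introduction}

Let $X=[X_1,\dots,X_n]\in\R^{d\times n}$ have i.i.d.\ centered columns with invertible covariance
$\Sigma$. When $d$ is comparable to $n$, the inverse of $C_X=n^{-1}XX^\top$ is a poor estimate of
the precision matrix $\Sigma^{-1}$. Linear shrinkage improves it by adding $\lambda I$ to $C_X$.
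Data augmentation (DA) also appends $m$ artificial samples whose law depends on $X$. To tune either
method, one needs to estimate its quadratic error from the data.

Morisset, Hardy and Durmus \cite{MHD} constructed such estimates. Their main result
\cite[Theorem~2]{MHD} is a concentration inequality for the estimate in the augmented case. Its
proof builds a deterministic equivalent for the ordinary resolvent, then another for the augmented
resolvent, and then shows that two random dilation factors concentrate around deterministic values.

Three observations allow us to avoid these steps. First, a tail bound of the form $ne^{-cnt^2}$ says
nothing below the scale $n^{-1/2}$, so expectations need only be computed to that precision. A single
Cauchy--Schwarz inequality achieves it, because leverage scores sum to at most $d$. Second, the
dilation factor of the artificial samples is a scalar, so we can round it to a grid and take a union
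bound. Third, the data-dependent matrix added by the augmentation can be replaced by its mean through
a deterministic perturbation bound. The contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:shrink} we state the trace identity (Proposition~\ref{prop:key}) and
illustrate it on linear shrinkage.
\item In Section~\ref{sec:aug} we deduce the main theorem (Theorem~\ref{thm:main}). The only
outside results used are the Hanson--Wright inequality and the standard bound on $\|C_X\|$.
\item We list the points on which the printed statement must be corrected, and give a counterexample
for each in Appendix~\ref{app:ex}. The proofs do not depend on these examples.
\end{itemize}

\paragraph{Notation and conventions.}
We write $\|\cdot\|$, $\|\cdot\|_\F$, $\|\cdot\|_*$ for the operator, Frobenius and trace norms,
$\av{M}=d^{-1}\tr M$ and $[M,M']=MM'-M'M$. A random vector $Y$ is \emph{Lipschitz concentrated} with
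parameter $\sigma_Y$ if $\E e^{z(f(Y)-\E f(Y))}\le e^{\sigma_Y^2z^2}$ for all real $z$ and all
$1$-Lipschitz $f$. The letter $c_0$ denotes universal constants. The letter $\Cst$ and the symbol
$\lesssim$ refer to constants bounded by a universal polynomial in $\|\Sigma\|$, $\|\Sigma^{-1}\|$
and the parameters $\sigma_X,c_X^{-1},\kappa,\Ktt$ below. They do not depend on
$n,d,m,\lambda,\eta$ or $\sigma_G$. Throughout, $d<n$ (otherwise the set $\msa_\eta$ below is empty)
and $\lambda>0$. As in \cite[Appendix~D]{MHD}, $\eps=\min\{\lambda,\eta,1\}$.

\subsection{Related work}

\textbf{Data augmentation.}
The model and the estimates are those of \cite{MHD}. We also take four ideas from that paper:
conditioning on $X$ first, the Lipschitz bound for the resolvent in the samples, Lipschitz extension
from the well-conditioned set, and measuring the bias by a commutator. None of its results is used.
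The same authors later studied augmented random feature regression \cite{MDH}. We know of no other
proof of the theorem.

\textbf{Precision matrix estimation.}
Wang, Pan, Tong and Zhu \cite{WPTZ} tune a ridge-type inverse by an asymptotically exact loss
estimate. Stark and D\"ornemann \cite{SD} give rates for that method, without augmentation and with
$\lambda$ bounded away from zero.

\textbf{Random matrix theory.}
The identity in Proposition~\ref{prop:key} is classical in asymptotic form \cite{Sil,LP}, and for
Gaussian data it is a relative of the Stein--Haff identity \cite{Haff}. For a scalar shift, the same
residual is estimated in \cite{SD}. Martingale concentration for resolvents with a general shift
appears in \cite{EK}. The unregularized inverse is treated on a high-probability event in
\cite{DLDM}. The argument of \cite{MHD} follows Chouard \cite{Cho}. Our part is a short proof covering
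these cases together at precision $n^{-1/2}$, and the reduction of the augmented problem to it.

\section{Inverse covariance estimation by shrinkage}\label{sec:shrink}

Let $R_X=(C_X+\lambda I)^{-1}$ and $\err_X=d^{-1}\|R_X-\Sigma^{-1}\|_\F^2$. Put
$X^-=[0,X_2,\dots,X_n]$ and $\msa_\eta=\{X: C_{X^-}\succeq\eta I\}$. The two options in the first
assumption are those of the main text and of the appendix of \cite{MHD}.

\begin{assumption}[Concentration of $X$]\label{H1}
Either (a) $X=\Sigma^{1/2}Z$, where the entries of $Z$ are independent and sub-Gaussian with
parameter $\sigma_X$, or (b) $X_1$ is Lipschitz concentrated with parameter $\sigma_X$.
\end{assumption}

\begin{assumption}[Conditioning]\label{H2}
For some $\eta,c_X>0$, $\Prob(X\notin\msa_\eta)\le c_0e^{-c_Xn}$.
\end{assumption}

With $1/\mathfrak b=1-d/n+(\lambda/n)\tr R_X$, the estimate of \cite{MHD} is
\[
\hat\err_X=\av{R_X^2}-\frac{2(1-d/n)}{\lambda}\av{C_X^{-1}}\one_{\msa_\eta}(X)
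+\frac{2}{\lambda\mathfrak b}\av{R_X}+\av{\Sigma^{-2}} .
\]

\begin{theorem}\label{thm:shrink}
Under H\ref{H1} and H\ref{H2},
$\Prob(|\hat\err_X-\err_X|\ge t)\le c_0\exp(-n\eps^6t^2/\Cst)$ for all $t\ge0$.
\end{theorem}

This preliminary result has rate $n$, as does the last display of \cite[Appendix~B]{MHD}. The rate
$nd$ printed in \cite[Theorem~1]{MHD} cannot hold for all $t$ (Example~\ref{ex:nd}).

Both of our theorems come from the next proposition. For $\sigma\ge1$, call a centered vector
$Y\in\R^d$ with covariance $S$ \emph{$\sigma$-regular} if $\|S\|\lesssim1$, $\|S^{-1}\|\lesssim1$ and
\begin{equation}\label{eq:reg}
\|Y^\top MY-\tr(SM)\|_{L^p}\lesssim p\,\sigma\sqrt d\,\|M\|
\qquad\text{for all } M\in\R^{d\times d},\ p\ge1 .
\end{equation}
Under H\ref{H1}, $X_1$ is $1$-regular (Appendix~\ref{app:facts}).

\begin{proposition}\label{prop:key}
Let $Y_1,\dots,Y_k$ be i.i.d.\ and $\sigma$-regular with covariance $S$. Let $H\succeq0$ and $B$ be
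deterministic matrices, $0<s\le1/\max\{k,n\}$ and $n^{-1/2}\le r\le1$. Put
\[
A=s\sum_{i=1}^kY_iY_i^\top,\qquad R=(H+A)^{-1},\qquad \gamma=ks-s\tr(AR),\qquad
\|B\|_H=\|B\|+\|BH\| .
\]
Let $\pi$ be the probability that $H+A-sY_1Y_1^\top\succeq\eps I$ fails. Each of the following holds
with probability at least $1-4e^{-nr^2}-\pi$.
\begin{enumerate}
\item[(a)] $R$ exists and
$|\av{B(I-HR-\gamma SR)}|\lesssim\|B\|_H\,\eps^{-2}(\sigma r+\pi)$.
\item[(b)] If $H\succeq\eps I$, then simultaneously for all $x\ge0$,
\[
\Big|\Big\langle B\Big(I-HR-\frac{ks}{1+sdx}SR\Big)\Big\rangle\Big|
\lesssim\|B\|_H\big(\eps^{-2}\sigma r+|x-\av{SR}|\big).
\]
\item[(c)] If $H\succeq\eps I$, then $|\av{B(R-\E R)}|\lesssim\|B\|\,\eps^{-2}\sigma r$.
\end{enumerate}
\end{proposition}

To see how it is used, take $Y_i=X_i$, $s=1/n$ and $B=\Sigma^{-1}/\lambda$ in (a). The choice $H=0$
gives $\gamma=1-d/n$, and $H=\lambda I$ gives $\gamma=1/\mathfrak b$. Hence
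\begin{equation}\label{eq:two}
\av{B}-\frac{1-d/n}{\lambda}\av{C_X^{-1}}
\qquad\text{and}\qquad
\av{B}-\av{\Sigma^{-1}R_X}-\frac{\av{R_X}}{\lambda\mathfrak b}
\end{equation}
are both small. On $\msa_\eta$ their difference is exactly $(\hat\err_X-\err_X)/2$. The full proofs
are in Appendix~\ref{app:key}.

\section{Precision matrix estimation with data augmentation}\label{sec:aug}

Given $X$, let $G=[G_1,\dots,G_m]$ have i.i.d.\ centered columns with known law $\nu_X$ and
covariance $S$. Put $\alpha=m/(n+m)$ and
\[
R(X,G)=\Big(\frac{XX^\top+GG^\top}{n+m}+\lambda I\Big)^{-1},\qquad R_\Aug=R(X,G),\qquad
\err_\Aug=\frac1d\|R_\Aug-\Sigma^{-1}\|_\F^2 .
\]

\begin{assumption}[Concentration of $G$]\label{H3}
Almost surely: (i) $\nu_X$ is Lipschitz concentrated with parameter $\sigma_G$; (ii)
$S=\beta C_X+\Lambda_G(X)$, where $\beta\in[0,1]$ is fixed and $\Lambda_G(X)$ is positive definite,
with spectrum in $[\kappa^{-1},\kappa]$ when $X\in\msa_\eta$.
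\end{assumption}

\begin{assumption}[Smoothness]\label{H4}
$\Lambda_G$ is $\Ltt_\Lambda$-Lipschitz for the Frobenius norms.
\end{assumption}

\begin{assumption}[Stability]\label{H5}
Almost surely $W_1(\nu_X^{\otimes m},\nu_{X^-}^{\otimes m})\le\sqrt m\,\Ktt$, where $W_1$ is the
Wasserstein distance for the Frobenius norm.
\end{assumption}

In \cite{MHD} the map $X\mapsto\nu_X$ is also assumed Lipschitz and permutation invariant. We use
neither property. To define the estimate, let
\[
\bar R=\E[R_\Aug\mid X],\qquad M=\int R(X^-,g)\,\nu_X^{\otimes m}(dg),\qquad
M^-=\int R(X^-,g)\,\nu_{X^-}^{\otimes m}(dg),
\]
and introduce the dilation factors $\mathfrak a_g,\mathfrak a_x$ and the matrices $D,Q$ by
\begin{gather*}
\mathfrak a_g=1+\frac{\tr(S\bar R)}{n+m},\qquad
\theta=1-\alpha+\frac{\alpha\beta}{\mathfrak a_g},\qquad
\mathfrak a_x=1+\frac{\theta}{n}X_1^\top MX_1,\\
D=\frac{\alpha\Lambda_G(X)}{\mathfrak a_g}+\lambda I,\qquad Q=(\theta C_X+D)^{-1}.
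\end{gather*}
The estimate of \cite{MHD} is
$\hat\err_\Aug=\av{R_\Aug^2}-2(\Phi_1-\Phi_2)+\av{\Sigma^{-2}}$, where
\[
\Phi_1=(1-d/n)\av{D^{-1}C_X^{-1}}\one_{\msa_\eta}(X),\qquad
\Phi_2=\frac{\theta}{\mathfrak a_x}\av{D^{-1}Q}.
\]
We write $\mathfrak a_x^-$, $\Phi_2^-$, $\hat\err_\Aug^-$ for the same quantities with $M^-$ in place
of $M$. Finally, let $\bar\Lambda=\E\Lambda_G(X)$ and
\[
\delta(X)=\frac{\|\Lambda_G(X)-\bar\Lambda\|_\F}{\sqrt d},\qquad
\chi=\frac{\|\Sigma^{-1}\|^2}{\lambda^2\sqrt d}\big\|[\Sigma,\bar\Lambda]\big\|_\F,\qquad
\sigma=1+\sigma_G+\frac{\sigma_G^2}{\sqrt d}.
\]

\begin{theorem}\label{thm:main}
Assume H\ref{H1}, H\ref{H2}, H\ref{H3} and H\ref{H5}, and let $t\ge0$.
\begin{enumerate}
\item[(i)] We have
\[
\Prob\big(|\hat\err^-_\Aug-\err_\Aug|\ge t+\Cst\eps^{-3}\delta(X)+\chi\big)
\le c_0\,n\exp\big(-n\eps^8t^2/(\Cst\sigma^2)\big).
\]
\item[(ii)] If also H\ref{H4} holds and the matrix $X$ is Lipschitz concentrated with parameter
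$\sigma_X$, then
\[
\Prob\big(|\hat\err^-_\Aug-\err_\Aug|\ge t+\Cst\eps^{-3}\E\delta(X)+\chi\big)
\le c_0\,n\exp\big(-(n+m)\eps^8t^2/\tau\big),
\]
where $\tau=\Cst\{\sigma^2(n+m)/n+\Ltt_\Lambda^2(n+m)/d\}$.
\item[(iii)] Both bounds hold for $\hat\err_\Aug$ once $\Cst\Ktt\eps^{-7/2}d/n$ is added to the
threshold.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Proposition~\ref{prop:key}, applied to $G$ given $X$,
replaces $R_\Aug$ by $Q$. Two applications to $X$ are then subtracted as in \eqref{eq:two}, with a
deterministic approximation of $D$ in place of $\lambda I$. Only a commutator remains.

\paragraph{Comparison with the printed statement.}
With parameter-dependent factors absorbed in the constants, \cite[Theorem~2]{MHD} asserts
\begin{equation}\label{eq:printed}
\begin{gathered}
\Prob\big(|\hat\err_\Aug-\err_\Aug|\ge t+\Delta\big)
\le c_0\,n\exp\big(-(n+m)\min\{\eps^9t^2/\tau_2,\ \eps^7t/\tau_1\}\big),\\
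\Delta=\frac{\tilde C_1}{(1-\alpha)n\eps^7}+\frac{\tilde C_2\,\E\delta(X)}{\eps^3}
+\frac{\|\Sigma\|^2}{\eps^2\sqrt d}\big\|[\Sigma,\bar\Lambda]\big\|_\F ,
\end{gathered}
\end{equation}
with $\tau_1,\tau_2$ independent of $n,d,m$. Taken literally, this is false. Theorem~\ref{thm:main}
departs from it on five points.
\begin{enumerate}
\item The source defines $\mathfrak a_x$ with $M$, but its proof \cite[Appendix~D.1]{MHD} estimates
the version with $M^-$. We treat both. With $M$, an extra term of order $d/n$ is unavoidable
(Example~\ref{ex:dil}). It is absorbed by the tail when $\Ktt d\le\sqrt n$.
\item The commutator carries $\|\Sigma^{-1}\|^2$, not $\|\Sigma\|^2$ (Example~\ref{ex:scale}).
\item To replace $\delta(X)$ by its mean we use Lipschitz concentration of the matrix $X$, as the
proof in \cite{MHD} does. H\ref{H1}(a) alone is not enough (Example~\ref{ex:mean}). For constant
$\Lambda_G$ the question does not arise, since $\delta=0$.
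\item The constant $\tau$ involves $(n+m)/n$ and $(n+m)/d$. These ratios are bounded when $n,m,d$ are
comparable. In general neither can be dropped (Examples~\ref{ex:mean} and~\ref{ex:m}).
\item The word ``sub-Gaussian'' in the source's H3(i) is taken in the Lipschitz sense of
\cite[Appendix~A]{MHD}. Sub-Gaussian linear forms are not enough (Example~\ref{ex:subg}).
\end{enumerate}
Apart from these points, part (ii) improves on \eqref{eq:printed}: the term in $\tilde C_1$ and the
branch linear in $t$ disappear, and $\eps^9$ becomes $\eps^8$. We specify constants up to the
polynomial $\Cst$ and do not reproduce the source's expressions for $\tau_1,\tau_2$.

\section{Conclusion}

The shrinkage and augmented error estimates both follow from one approximate trace identity. The
dependence of the artificial samples on the data costs a union bound over one scalar, the
perturbation term $\delta(X)$ and one use of stability. For practice, the analysis indicates that the
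artificial samples used to compute $\mathfrak a_x$ should be generated without $X_1$.

\appendix

\section{Discussion of the hypotheses}

\subsection{Standard consequences}\label{app:facts}

If $Y$ is centered and Lipschitz concentrated with parameter $\sigma_Y$, its covariance satisfies
$\|S\|\le2\sigma_Y^2$, and for all $B$ and $p\ge1$,
\begin{equation}\label{eq:quad}
\|Y^\top BY-\tr(SB)\|_{L^p}\le c_0\|B\|\big(\sigma_Y\sqrt{p\tr S}+\sigma_Y^2p\big).
\end{equation}
Indeed, after symmetrizing $B$ and splitting it into positive and negative parts, we may assume
$0\preceq B\preceq I$. Then $U=|B^{1/2}Y|$ is $1$-Lipschitz in $Y$, so
$\|U-\E U\|_{L^{2p}}\le c_0\sigma_Y\sqrt p$. Also $\E U\le\sqrt{\tr S}$. It remains to center the
identity $U^2-(\E U)^2=(U-\E U)^2+2(\E U)(U-\E U)$.

Under H\ref{H1}(a), the Hanson--Wright inequality \cite[Theorem~1.1]{RV} in moment form reads
$\|Z_1^\top BZ_1-\tr B\|_{L^p}\le c_0\sigma_X^2(\sqrt p\|B\|_\F+p\|B\|)$. So both options in
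H\ref{H1} give
\begin{equation}\label{eq:quadX}
\|X_1^\top BX_1-\tr(\Sigma B)\|_{L^p}\lesssim(\sqrt{pd}+p)\|B\| ,
\end{equation}
and $X_1$ is $1$-regular.

If $Z_1,\dots,Z_n$ are independent, centered and isotropic with sub-Gaussian norms at most $L$, then
by \cite[Theorem~4.6.1]{Ver}, with probability at least $1-2e^{-y^2}$,
\begin{equation}\label{eq:cov}
\|C_Z-I\|\le L^2\max\{w,w^2\},\qquad w=c_0(\sqrt d+y)/\sqrt n .
\end{equation}
Take $Z=\Sigma^{-1/2}X$ and $y=\sqrt n$. For a suitable $\Cst$, the event
\[
\Omega=\{X\in\msa_\eta,\ \|C_X\|\le\Cst\}
\]
then has probability at least $1-c_0e^{-c_Xn}-2e^{-n}$. On $\Omega$, H\ref{H3} gives
$\|S\|,\|S^{-1}\|\lesssim1$, so by \eqref{eq:quad} the law $\nu_X$ is $\sigma$-regular with
$\sigma=1+\sigma_G+\sigma_G^2/\sqrt d$.

\subsection{Why the corrections are needed}\label{app:ex}

In all examples $\beta=0$ and $n\to\infty$. Unless stated otherwise, $m=n$, $\eta=1/2$, $d\le\rho n$
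for a small constant $\rho$, and $\nu_X=\mathrm N(0,\Lambda_G(X))$ with
$I\preceq\Lambda_G\preceq5I$. By \eqref{eq:cov}, outside an event of probability $O(e^{-\rho n})$,
$C_X$ and $C_{X^-}$ are within $O(\sqrt\rho)$ of $\Sigma$ in operator norm, and $C_G$ is within
$O(\sqrt\rho)$ of $\Lambda_G(X)$. In particular H\ref{H2} holds. Coupling through square roots gives
\[
W_1(\nu_X^{\otimes m},\nu_{X'}^{\otimes m})\le\sqrt m\,\|\Lambda_G(X)-\Lambda_G(X')\|_\F .
\]
Hence all assumptions of \cite{MHD} on $G$ hold with bounded constants whenever $\Lambda_G$ is
permutation invariant, $O(1)$-Lipschitz and satisfies $\|\Lambda_G(X)-\Lambda_G(X^-)\|_\F=O(1)$.
Let $\phi(y)=\min\{1,\max\{y,0\}\}$. In Examples~\ref{ex:scale}--\ref{ex:subg}, ``the error'' is
either of $\hat\err_\Aug-\err_\Aug$ and $\hat\err^-_\Aug-\err_\Aug$.

\begin{example}\label{ex:dil}
Let $X$ be standard Gaussian, $d=\lfloor\rho n\rfloor$, $\lambda=1$ and $b=n^{1/4}$. Form the matrix
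with columns $\phi(X_{1i}-b)X_i/\max\{1,|X_i|\}$, where $X_{1i}$ is the first coordinate of $X_i$.
Let $V$ be its Frobenius projection on the unit ball of the operator norm, and put
$\Lambda_G=I+VV^\top$. This map is permutation invariant and $4$-Lipschitz, and
$\|\Lambda_G(X)-\Lambda_G(X^-)\|_\F\le2$. Since $\Prob(V\ne0)\to0$ and $\Sigma=I$, we have
$\Delta\to0$.

With probability at least $e^{-\sqrt n}$, the following all hold: $X_{11}\in[b+1,b+2]$,
$|X_1|^2\in[d/2,2d]$, $X_{1i}\le b$ for $i\ge2$, and $\|C_{X^-}-I\|=O(\sqrt\rho)$. On this event
$\Lambda_G(X)=I+vv^\top$ with $v=X_1/|X_1|$, while $\Lambda_G(X^-)=I$. Therefore
\[
v^\top Mv=\tfrac25+O(\sqrt\rho),\qquad v^\top M^-v=\tfrac12+O(\sqrt\rho).
\]
So $\mathfrak a_x^--\mathfrak a_x$, and hence $\hat\err_\Aug-\hat\err_\Aug^-$, is at least $c\rho$
for a universal $c>0$. On this event $\delta(X)\to0$, so Theorem~\ref{thm:main}(i) gives
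$|\hat\err^-_\Aug-\err_\Aug|\le c\rho/2$ outside a set of probability exponentially small in $n$.
Thus $\Prob(|\hat\err_\Aug-\err_\Aug|\ge c\rho/2)\ge e^{-\sqrt n}/2$ for large $n$, contradicting
\eqref{eq:printed}.
\end{example}

\begin{example}\label{ex:scale}
Take Gaussian data with $d=2$, $\Sigma=\operatorname{diag}(2,4)$, $\lambda=1/2$ and
$\Lambda_G=3I+2J$, where $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By the law
of large numbers, $\av{\Sigma^{-1}R_\Aug}\to1/8$, $\Phi_1\to1/4$ and $\Phi_2\to4/33$. The error
tends to $-1/132$. Multiplying $\Sigma,\Lambda_G,\lambda,\eta$ by $s$ multiplies the error by
$s^{-2}$ and $\lim\Delta$ by $s^2$. So \eqref{eq:printed} fails for small $s$.
\end{example}

\begin{example}\label{ex:mean}
Let $d=2\lfloor\rho n/2\rfloor$ and $\lambda=1/2$. Let $\Sigma,J$ be block diagonal with the blocks
of Example~\ref{ex:scale}, and let $X=\Sigma^{1/2}Z$ with independent uniform signs $Z_{ji}$. With
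$\psi$ the truncation to $[-1,1]$ and $b$ a large constant, put
\[
T=n^{-1/2}\sum_{i}\psi\Big(d^{-1/2}\sum_jZ_{ji}\Big),\qquad f=\phi(T-b),\qquad \Lambda_G=3I+2fJ .
\]
On $\{-1,0,1\}^{d\times n}$ we have $|f-f'|^2\le|T-T'|\le(nd)^{-1/2}\|Z-Z'\|_\F^2$. The extension
formula \eqref{eq:mcshane}, with the Frobenius norm, therefore gives a permutation invariant
$d^{-1/2}$-Lipschitz extension of $f$, which we truncate to $[0,1]$. Removing a column changes $f$ by
at most $n^{-1/2}$. So the assumptions hold uniformly in $b$.

Since $\E f\le b^{-2}$, we have $\Delta=O(b^{-2})+o(1)$. By the central limit theorem
$\liminf\Prob(f=1)>0$. On $\{f=1\}$ the error is $-1/132+O(\sqrt\rho)$, outside an event of vanishing
probability. This contradicts \eqref{eq:printed}, with either form of the commutator term.

The same argument works for Gaussian $Z$ and $d=2$, where $f$ is already $1$-Lipschitz. There $X$ is
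Lipschitz concentrated, so the ratio $(n+m)/d$ cannot be dropped from $\tau$.
\end{example}

\begin{example}\label{ex:m}
Let $d=1$, $\lambda=1$, $m=\lceil n\log^2n\rceil$, and let all $X_i,G_j$ be independent standard
Gaussians. Up to $o_\Prob(n^{-1/2})$,
\[
R_\Aug=\frac12,\qquad \Phi_1=\frac1{(1+\alpha)C_X},\qquad \Phi_2=\frac{1-\alpha}{2(1+\alpha)} .
\]
So $\sqrt n$ times the error converges in law to $\mathrm N(0,2)$. But $\Delta=o(n^{-1/2})$, and the
right side of \eqref{eq:printed} tends to $0$ at $t=n^{-1/2}$.
\end{example}

\begin{example}\label{ex:subg}
Let $X$ be standard Gaussian, $d/n\to\rho$ and $\lambda=1$. Let $\nu_X$ be the equal mixture of the
point mass at $0$ and $\mathrm N(0,2I)$, whose linear forms are sub-Gaussian. By the
Marchenko--Pastur theorem \cite{MP}, $\av{R_\Aug}\to y$ and $\av Q\to q$, where
\[
\frac1y=1+\frac1{2+\rho y}+\frac1{2+2\rho y},\qquad
\frac1q=D_\infty+\frac1{2+\rho q},\qquad D_\infty=1+\frac1{2a},
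\]
and $a=1+\rho y/2$ is the limit of both dilation factors. The error tends to
$2\{y-1/D_\infty+q/(2aD_\infty)\}=\rho/16+O(\rho^2)$, whereas $\Delta\to0$.
\end{example}

\begin{example}\label{ex:nd}
Let $X$ be standard Gaussian, $d=\lfloor\rho n\rfloor$ and $\lambda=1$. With probability at least
$e^{-n}/2$, the first row of $X$ lies in $[-1/2,1/2]^n$ and $\av{C_X}\le2$. Then
$X\notin\msa_\eta$ and $\hat\err_X-\err_X\ge2\av{R_X}\ge2/3$. So the rate $n$ in
Theorem~\ref{thm:shrink} cannot be improved for all $t$.
\end{example}

\section{Proof of Proposition~\ref{prop:key} and Theorem~\ref{thm:shrink}}\label{app:key}

\subsection{A concentration bound}

\begin{lemma}\label{lem:conc}
In the setting of Proposition~\ref{prop:key}, let $f$ be a real function on positive semidefinite
matrices with $|f(A)-f(A')|\le\|A-A'\|_*/d$. Then $|f(A)-\E f(A)|\lesssim\sigma r$ with probability
at least $1-2e^{-nr^2}$.
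\end{lemma}

\begin{proof}
Let $\E_i$ be the expectation given $Y_1,\dots,Y_i$. Since $A-sY_iY_i^\top$ does not involve $Y_i$,
the martingale differences of $f(A)$ satisfy
\[
\Delta_i=(\E_i-\E_{i-1})\big[f(A)-f(A-sY_iY_i^\top)\big],\qquad
|\Delta_i|\le s(|Y_i|^2+\tr S)/d .
\]
The last bound is independent of $Y_1,\dots,Y_{i-1}$, and by \eqref{eq:reg} its $L^p$ norm is
$\lesssim p\sigma s$. Expanding the exponential gives $\E_{i-1}e^{z\Delta_i}\le e^{z^2L^2s^2}$ for
$|z|Ls\le1$, with some $L\lesssim\sigma$. As $ns\le1$ and $ks\le1$, we may take $z=\pm nr/L$ and get
\[
\Prob\Big(\Big|\sum_i\Delta_i\Big|>2Lr\Big)\le2\exp(-2nr^2+n^2r^2ks^2)\le2e^{-nr^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

On the set $\mathcal K=\{A\succeq0:H+A\succeq\eps I\}$, regard $R$, $\gamma$ and
\[
F_B=\av{B(I-HR-\gamma SR)}
\]
as functions of $A$. We show that $|F_B|\lesssim\eps^{-2}(\sigma r+\pi)$ with probability at least
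$1-2e^{-nr^2}-\pi$, both when $\|B\|_H=1$ and when $B=I$. The first case gives (a) by homogeneity.
The second is needed for (b).

\paragraph{Fluctuations.}
On $\mathcal K$ we have $\|R\|\le1/\eps$ and $\tr(AR)=d-\tr(HR)\in[0,d]$, so $|\gamma|\le1$. For
$A,A'\in\mathcal K$, the identity $R-R'=R(A'-A)R'$ gives
\[
\|R-R'\|_*\le\eps^{-2}\|A-A'\|_*,\qquad |\tr(H(R-R'))|\le\eps^{-1}\|A-A'\|_* .
\]
For the second bound, note that $RHR\preceq R$ and $R'HR'\preceq R'$, whence $\|R'HR\|\le1/\eps$.
The first bound and Lemma~\ref{lem:conc} prove (c).

Since $s\le1/d$, these bounds also show that, in both cases, $|F_B|\lesssim1/\eps$ and $F_B$ is
$\ell$-Lipschitz on $\mathcal K$ for the trace norm, with $\ell\lesssim1/(d\eps^2)$. Extend it to all
$A\succeq0$ by McShane's formula \cite{McS},
\begin{equation}\label{eq:mcshane}
A\mapsto\inf_{A'\in\mathcal K}\{F_B(A')+\ell\|A-A'\|_*\},
\end{equation}
truncated at $\pm\sup_{\mathcal K}|F_B|$. The extension is $\ell$-Lipschitz. By
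Lemma~\ref{lem:conc}, it is within $\Cst\eps^{-2}\sigma r$ of its mean with probability at least
$1-2e^{-nr^2}$.

Let $E=\{A\in\mathcal K\}$ and $E^-=\{A-sY_1Y_1^\top\in\mathcal K\}$, so that $E^-\subset E$ and
$\Prob(E^-)=1-\pi$. The mean of the extension is within $\Cst\pi/\eps$ of $\E[F_B\one_E]$, which we
now bound.

\paragraph{The mean.}
On $E$ the leverage scores $h_i=sY_i^\top RY_i$ lie in $[0,1]$ and satisfy
$\sum_ih_i=\tr(AR)\le d$. Moreover $\gamma=s\sum_i(1-h_i)$ and $I-HR=AR$. The event $E$ is symmetric
in the samples, so
\[
\E[h_1^2\one_E]\le\frac dk,\qquad
\E[F_B\one_E]=\frac{ks}{d}\,\E[T\one_E],\qquad T=Y_1^\top RBY_1-(1-h_1)\tr(BSR).
\]
On $E$ we have $|T|\le(|Y_1|^2+\tr S)/\eps$, and $E^-$ is independent of $Y_1$. So $E\setminus E^-$
contributes at most $\Cst d\pi/\eps$ to $|\E[T\one_E]|$.

On $E^-$, put $R^-=(H+A-sY_1Y_1^\top)^{-1}$. From $R^--R=sR^-Y_1Y_1^\top R$ we get
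$RY_1=(1-h_1)R^-Y_1$. Hence
\[
T=(1-h_1)\big\{\xi+\tr(BS(R^--R))\big\},\qquad \xi=Y_1^\top R^-BY_1-\tr(BSR^-).
\]
The term $\tr(BS(R^--R))$ is at most $\Cst s|Y_1|^2/\eps^2$ in absolute value. Given
$Y_2,\dots,Y_k$, the variable $\xi$ is centered, and by \eqref{eq:reg} its $L^2$ norm is
$\lesssim\sigma\sqrt d/\eps$. By Cauchy--Schwarz,
\[
|\E[(1-h_1)\xi\one_{E^-}]|=|\E[h_1\xi\one_{E^-}]|\lesssim\sqrt{\frac dk}\;\frac{\sigma\sqrt d}{\eps}.
\]
Using $ks\le1$ and $s\le1/n\le r^2$, we conclude that
\[
|\E[F_B\one_E]|\lesssim ks\Big(\frac{\pi}{\eps}+\frac{s}{\eps^2}+\frac{\sigma}{\eps\sqrt k}\Big)
\lesssim\eps^{-2}(\sigma r+\pi).
\]

\paragraph{Proof of (b).}
Here $\pi=0$. Put $y=\av{SR}$ and $w=ks/(1+sdx)\le1$. By the definition of $\gamma$,
$sdF_I=ks-\gamma(1+sdy)$. Therefore
\[
(w-\gamma)(1+sdy)=sd\{w(y-x)+F_I\},\qquad\text{so}\qquad |w-\gamma|\,y\le|x-y|+|F_I| .
\]
Also $|\av{BSR}|\le\|BS\|\av R\lesssim\|B\|y$, because $\|S^{-1}\|\lesssim1$. Replacing $\gamma$ by
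$w$ thus changes $F_B$ by at most $\Cst\|B\|(|x-y|+|F_I|)$. The bounds on $F_B$ and $F_I$ give (b).
\qed

\subsection{Proof of Theorem~\ref{thm:shrink}}

It suffices to show that, for each $r>0$, $|\hat\err_X-\err_X|\lesssim\eps^{-3}r$ with probability at
least $1-c_0e^{-nr^2}$. This is trivial for $r<n^{-1/2}$. For $r>\min\{1,\sqrt{c_X}\}$ it follows
from the sure bound $|\hat\err_X-\err_X|\lesssim\eps^{-2}$. In the remaining range, H\ref{H2} gives
\begin{equation}\label{eq:pi}
\Prob(X\notin\msa_\eta)\le c_0e^{-nr^2}\qquad\text{and}\qquad
\Prob(X\notin\msa_\eta)\lesssim1/n\le r .
\end{equation}
For $B=\Sigma^{-1}/\lambda$ and $H\in\{0,\lambda I\}$ we have $\|B\|_H\lesssim1/\eps$. So
Proposition~\ref{prop:key}(a) bounds both quantities in \eqref{eq:two} by $\Cst\eps^{-3}r$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Expanding the square in $\err_\Aug$ gives
\begin{equation}\label{eq:err}
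\tfrac12(\hat\err^-_\Aug-\err_\Aug)=\av{\Sigma^{-1}R_\Aug}-\Phi_1+\Phi_2^- .
\end{equation}
Write $\delta=\delta(X)$. For (i), it suffices to show that for each $r>0$, with probability at least
$1-c_0ne^{-nr^2}$, the right side is at most $\chi/2+\Cst(\eps^{-4}\sigma r+\eps^{-3}\delta)$ in
absolute value. The right side is always $\lesssim\eps^{-2}$ in absolute value, so as before we may
assume
\[
n^{-1/2}\le r\le\min\{1,\sqrt{c_X}\}/\sigma .
\]
Then \eqref{eq:pi} holds and $\sigma_G^2\le n$. Since $0\preceq\Lambda_G(X)\preceq S\preceq2\sigma_G^2I$,
\[
\bar\Lambda\succeq0,\qquad\|\bar\Lambda\|\le\kappa+2\sigma_G^2\,\Prob(X\notin\msa_\eta)\lesssim1 .
\]
We work on the intersection of the event $\Omega$ of Appendix~\ref{app:facts} with the events in
Steps 1--3. There are at most $c_0n$ of them, and each fails with probability at most
$c_0e^{-nr^2}$. Put $x_*=\av{\Sigma\bar R}$ and $u=1/\mathfrak a_g\in(0,1]$.

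\paragraph{Step 1: the artificial samples.}
Condition on $X\in\Omega$. Apply Proposition~\ref{prop:key} with $Y_j=G_j$, $k=m$, $s=1/(n+m)$ and
$H=(1-\alpha)C_X+\lambda I$, so that $R=R_\Aug$ and $Q=(H+\alpha uS)^{-1}$. By (c),
\[
|\av{S(R_\Aug-\bar R)}|+|\av{\Sigma(R_\Aug-\bar R)}|\lesssim\eps^{-2}\sigma r .
\]
In (b), take $x=\av{S\bar R}$, for which $ks/(1+sdx)=\alpha u$, and take $B=\Sigma^{\pm1}Q$. Since
$QH=I-\alpha uQS$, we have $\|B\|_H\lesssim1/\eps$. Moreover
$B(I-HR-\alpha uSR)=\Sigma^{\pm1}(Q-R_\Aug)$. Hence
\begin{equation}\label{eq:s1}
|\av{\Sigma^{-1}(R_\Aug-Q)}|+|x_*-\av{\Sigma Q}|\lesssim\eps^{-3}\sigma r .
\end{equation}

\paragraph{Step 2: the quadratic form in $\mathfrak a_x^-$.}
Write $R_g=R(X^-,g)$. Then
\[
R_g-R_{g'}=\frac{R_g\{(g'-g)g'^\top+g(g'-g)^\top\}R_{g'}}{n+m},\qquad
\|R_gg\|^2\le\frac{n+m}{\lambda}.
\]
So $g\mapsto R_g$ is $2\lambda^{-3/2}(n+m)^{-1/2}$-Lipschitz for the Frobenius norms, and H\ref{H5}
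gives
\begin{equation}\label{eq:MM}
\|M-M^-\|_\F\le2\Ktt\eps^{-3/2}.
\end{equation}
The matrix $R(X^-,g)-R(X,g)$ has rank at most one and norm at most $1/\lambda$, so
$\|M-\bar R\|_*\le1/\eps$. Finally, $M^-$ is independent of $X_1$. By \eqref{eq:quadX} and Markov's
inequality with $p=nr^2$, we have $|X_1^\top M^-X_1-\tr(\Sigma M^-)|\lesssim nr/\eps$ with
probability at least $1-e^{-nr^2}$. Altogether,
\begin{equation}\label{eq:s2}
\Big|\frac1nX_1^\top M^-X_1-\frac dnx_*\Big|
\lesssim\frac r\eps+\frac{\sqrt d}{n\eps^{3/2}}+\frac1{n\eps}\lesssim\eps^{-3/2}r .
\end{equation}

\paragraph{Step 3: the true samples, on a grid.}
For each $v\in\{1/n,2/n,\dots,1\}$ define the deterministic quantities
\[
\theta_v=1-\alpha+\alpha\beta v\in(0,1],\qquad D_v=\alpha v\bar\Lambda+\lambda I,\qquad
B_v=D_v^{-1}\Sigma^{-1}.
\]
They satisfy $\|B_v\|+\|B_vD_v\|\lesssim1/\eps$. Put $Q_v=(\theta_vC_X+D_v)^{-1}$ and
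$w_v=\theta_v/(1+\theta_vx_*d/n)$. Apply Proposition~\ref{prop:key} with $Y_i=X_i$ and $B=B_v$ twice:
part (a) with $s=1/n$ and $H=0$, and part (b) with $s=\theta_v/n$ and $H=D_v$. Part (b) holds for all
$x$ at once, so we may take $x=x_*$. For every $v$ in the grid we obtain
\begin{align}
|\av{B_v}-(1-d/n)\av{D_v^{-1}C_X^{-1}}|&\lesssim\eps^{-3}r,\label{eq:s3a}\\
|\av{B_v}-\av{B_vD_vQ_v}-w_v\av{D_v^{-1}Q_v}|&\lesssim\eps^{-3}r+\eps^{-1}|x_*-\av{\Sigma Q_v}| .
\label{eq:s3b}
\end{align}

\paragraph{Step 4: rounding and cancellation.}
This step is deterministic. Choose $v$ in the grid with $|u-v|\le1/n$. Then
$|\theta-\theta_v|\le1/n$ and $\|D-D_v\|_\F\lesssim\sqrt d\,(\delta+1/n)$. Since $\|C_X\|\lesssim1$,
the resolvent identity gives
\begin{equation}\label{eq:s4}
\|D^{-1}-D_v^{-1}\|_\F+\|Q-Q_v\|_\F\lesssim\sqrt d\,\eps^{-2}(\delta+1/n).
\end{equation}
We use this through the inequality $|\av{PP'}|\le\|P\|\,\|P'\|_\F/\sqrt d$. Together with
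\eqref{eq:s1}, it yields
\[
|x_*-\av{\Sigma Q_v}|\lesssim\eps^{-3}\sigma r+\eps^{-2}\delta .
\]
The map $(\theta,z)\mapsto\theta/(1+\theta z)$ is $1$-Lipschitz in each variable on
$[0,1]\times[0,\infty)$, so \eqref{eq:s2} yields $|\theta/\mathfrak a_x^--w_v|\lesssim\eps^{-3/2}r$.

Write $\approx$ for equality up to $\Cst(\eps^{-4}\sigma r+\eps^{-3}\delta)$. The matrices
$D^{-1},D_v^{-1},Q,Q_v,C_X^{-1}$ all have norm at most $1/\eps$. The preceding bounds therefore give
\begin{align*}
\av{\Sigma^{-1}R_\Aug}&\approx\av{\Sigma^{-1}Q_v}
&&\text{by \eqref{eq:s1} and \eqref{eq:s4}},\\
\Phi_1&\approx(1-d/n)\av{D_v^{-1}C_X^{-1}}\approx\av{B_v}
&&\text{by \eqref{eq:s4} and \eqref{eq:s3a}},\\
\Phi_2^-&\approx w_v\av{D_v^{-1}Q_v}\approx\av{B_v}-\av{B_vD_vQ_v}
&&\text{by \eqref{eq:s4} and \eqref{eq:s3b}}.
\end{align*}
In \eqref{eq:err} the term $\av{B_v}$ cancels, and we are left with
\[
\tfrac12(\hat\err^-_\Aug-\err_\Aug)\approx\av{(\Sigma^{-1}-D_v^{-1}\Sigma^{-1}D_v)Q_v}.
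\]
The matrix in parentheses has trace zero and equals
$\alpha vD_v^{-1}\Sigma^{-1}[\Sigma,\bar\Lambda]\Sigma^{-1}$. We may therefore replace $Q_v$ by
$Q_v-I/(2\lambda)$, whose norm is at most $1/(2\lambda)$. The right side is then at most $\chi/2$ in
absolute value. This proves (i).

\paragraph{Parts (ii) and (iii).}
Under H\ref{H4}, $\delta$ is $(\Ltt_\Lambda/\sqrt d)$-Lipschitz in $X$, so
\[
\Prob(\delta>\E\delta+y)\le\exp\big(-dy^2/(4\sigma_X^2\Ltt_\Lambda^2)\big).
\]
Taking $y=\eps^3t/(2\Cst)$ and applying (i) with $t/2$ gives (ii).

For (iii), both $\mathfrak a_x$ and $\mathfrak a_x^-$ are at least $1$, so \eqref{eq:MM} gives
\[
|\Phi_2-\Phi_2^-|\le\eps^{-2}|\mathfrak a_x-\mathfrak a_x^-|\le2\Ktt\eps^{-7/2}|X_1|^2/n .
\]
For $r$ in the range considered, \eqref{eq:quadX} gives $|X_1|^2/n\lesssim d/n+r$ with probability at
least $1-e^{-nr^2}$, and the contribution of $r$ is absorbed in $\Cst\eps^{-4}\sigma r$. The other
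values of $r$ are handled as before, since $|\hat\err_\Aug-\err_\Aug|\lesssim\eps^{-2}$ always. This
gives (i) for $\hat\err_\Aug$ with the added term, and (ii) follows in the same way. \qed

\end{document}
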